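# Implicit modal quantification is finitely axiomatizable over exactly nine path classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic IQML of Padmanabha and Ramanujam describes unboundedly many agents by two modalities, $[\forall]$ (everyone knows) and $[\exists]$ (someone knows). Over arbitrary accessibility relations it has a short finite axiomatization. We ask which conditions on the individual agents preserve this, and answer the question for every *path class*: a class of frames defined by axioms $\Diamond^k\Box p\to\Box^m p$, with or without seriality. With the usual rules, the logic is finitely axiomatizable over exactly nine path classes: K, KD, KT, KB, KDB, KTB, K4, KD4 and S4. Over all the others, including S5 and KD45, the logic is canonical, yet every axiomatization contains non-canonical axioms with arbitrarily many variables. This negative result also holds for every logic between those of K4.2 agents and S5 agents. For S5 agents we give an explicit infinite axiom system.

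## 1 Introduction

In applications of multi-modal logic the accessibility relations are seldom arbitrary. Knowledge is commonly modelled by equivalence relations, and belief by serial, transitive, Euclidean ones. When agents have names, such assumptions are easy to axiomatize: one takes a copy of the relevant axioms for each name.

Padmanabha and Ramanujam [14] remove the names. In their logic IQML the set of agents comes with the model, and the only modalities are $[\forall]\varphi$, for $\forall x\,\Box_x\varphi$, and $[\exists]\varphi$, for $\exists x\,\Box_x\varphi$. They show that two modal axioms suffice when the relations are unrestricted. A frame condition, however, ties together several steps of the *same* agent, and a formula of IQML cannot say that two of its modalities refer to the same agent. So it is natural to ask: *which assumptions about individual agents can still be captured by finitely many axioms once quantification is implicit?*

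The two modalities go back to the logic with names of Grove and Halpern [8]. Their general system needs no introspection axioms even over equivalence relations, since the bearers of a name vary from world to world. Bílková, Christoff and Roy [2] develop its neighbourhood semantics and duality. Grove and Halpern also study agents who know their own names, which is the nearest relative of our S5 case. We did not have that part of [8] at hand, and claim no priority for the individual introspection axioms below. The modality "someone knows" is studied by Ågotnes and Wáng [1], and Ding and Yang [3] axiomatize it, as the only modality, over S5 models.

We settle the question for all path classes, an infinite family that includes the fifteen classes of the modal cube. Exactly nine give a finitely axiomatizable logic. Within the cube, the logic is finitely axiomatizable precisely when negative introspection is not required. Outside the cube it never is, even for a condition as mild as $R^3\subseteq R$. In all negative cases, neither infinitely many axioms in boundedly many variables, nor infinitely many canonical axioms, nor both together, are enough. To our knowledge the classification and these negative results are new.

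The negative proofs use a method with a long history. Hughes [11] connected non-finite axiomatizability with graph colouring. Hodkinson and Venema [10] used inverse limits of graphs to find canonical varieties without canonical axiomatizations; see also Goldblatt and Hodkinson [7]. Kikot [12] proved a dichotomy of this kind for normal logics of conditions $\forall x\exists\bar y\bigwedge(\cdots)$. From him we borrow the idea of cloning a configuration over a graph and routing one edge of a cycle along the edges of the graph. Our frame conditions, in contrast to his, all have Sahlqvist axioms. The difficulty is created by the implicit quantifiers.

## 2 The logic

**Definition 1 (IQML).** Formulas are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\exists]\varphi\mid[\forall]\varphi ,$$
and $\langle\exists\rangle\varphi$ abbreviates $\neg[\forall]\neg\varphi$. A *structure* $(W,(R_i)_{i\in I},\rho)$ consists of non-empty sets $W$ and $I$, binary relations $R_i$ on $W$, and a valuation $\rho$. The formula $[\exists]\varphi$ holds at $w$ if $\varphi$ holds throughout $R_i(w)$ for some $i\in I$. The formula $[\forall]\varphi$ holds at $w$ if this is so for every $i\in I$.

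Call a non-empty class $\mathcal C$ of Kripke frames *standard* if it is defined by first-order sentences and is closed under disjoint unions and generated subframes. A *$\mathcal C$-structure* is a structure with $(W,R_i)\in\mathcal C$ for all $i$. We write $\mathsf{IQ}(\mathcal C)$ for the set of formulas true at all worlds of all $\mathcal C$-structures.

Both truth and being a $\mathcal C$-structure are expressible in the two-sorted first-order language of [14]. By the Löwenheim–Skolem theorem, it therefore makes no difference to $\mathsf{IQ}(\mathcal C)$ whether $I$ is required to be countable, as it is in [14].

**Definition 2 (path classes).** For $k,m\ge0$, the *path condition* $\pi_{k,m}$ is
$$\forall x,y,z\ (xR^ky\wedge xR^mz\to yRz).$$
It corresponds to $\Diamond^k\Box p\to\Box^mp$. A *path class* is defined by any set of path conditions, with or without seriality.

Reflexivity, symmetry, transitivity and the Euclidean property are $\pi_{0,0}$, $\pi_{1,0}$, $\pi_{0,2}$ and $\pi_{1,1}$. Every path class is standard and contains all equivalence relations. We name classes after their usual logics. We also use the standard class K4.2 of transitive frames that are *confluent*: any two successors of a point, distinct or not, have a common successor.

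The base system $\mathcal{AX}$ is that of [14], with A2 stated for $[\exists]$ instead of its dual. It has the propositional tautologies and
$$\text{A1. } [\forall](p\to q)\to([\forall]p\to[\forall]q),\qquad \text{A2. } [\forall](p\to q)\to([\exists]p\to[\exists]q).$$
Its rules are modus ponens, uniform substitution, and necessitation for both modalities. A *logic* is a set $\mathcal{AX}+\Gamma$ of formulas derivable from extra axioms $\Gamma$, and $\Gamma$ is then an *axiomatization* of it. Canonicity has its usual algebraic meaning, recalled in Section 3.

**Theorem 1.** *Let $\mathcal C$ be a path class.*

1. *If $\mathcal C$ is one of K, KD, KT, KB, KDB, KTB, K4, KD4, S4, then $\mathsf{IQ}(\mathcal C)$ is finitely axiomatizable.*
2. *Otherwise $\mathsf{IQ}(\mathcal C)$ is canonical, but for every $n$, each axiomatization of it contains a non-canonical formula with more than $n$ variables.*

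Canonicity is proved in Section 3, part 1 in Section 4, and the rest in Section 5.

## 3 Neighbourhood frames and canonicity

We first forget the identity of the agents, and then ask when it can be restored.

**Definition 3.** A *neighbourhood frame* $\mathfrak F=(X,E,N)$ has a binary relation $E$ on a non-empty set $X$ and, for each $x\in X$, a non-empty family $N(x)$ of subsets of $E(x)$. Given a valuation, $[\forall]\varphi$ holds at $x$ if $\varphi$ holds throughout $E(x)$, and $[\exists]\varphi$ holds at $x$ if $\varphi$ holds throughout some $U\in N(x)$.

The formulas valid on $\mathfrak F$ form a logic. We write $\mathfrak F^+$ for the algebra of subsets of $X$ with these two operations. A structure gives a neighbourhood frame with the same truth relation, by $E(w)=\bigcup_iR_i(w)$ and $N(w)=\{R_i(w): i\in I\}$.

A *cover* $f:\mathfrak F\to\mathfrak F'$ is a surjection such that, for all $x$:

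- $f[E(x)]=E'(f(x))$;
- each $f[U]$ with $U\in N(x)$ contains a member of $N'(f(x))$;
- each member of $N'(f(x))$ contains some $f[U]$ with $U\in N(x)$.

This is the functional form of the bisimulation of [14]. Taking preimages under a cover embeds $\mathfrak F'^+$ in $\mathfrak F^+$, so validity passes from $\mathfrak F$ to $\mathfrak F'$.

**Definition 4.** A *$\mathcal C$-agent* over $\mathfrak F$ is a frame $(A,R)\in\mathcal C$ with a labelling $h:A\to X$ such that, for every $t\in A$,
$$U\subseteq h[R(t)]\subseteq E(h(t))\quad\text{for some }U\in N(h(t)).$$
It *realizes the edge* $xEy$ if there are $tRu$ with $h(t)=x$ and $h(u)=y$. It *realizes the neighbourhood* $U\in N(x)$ if there is $t$ with $h(t)=x$ and $h[R(t)]\subseteq U$. The frame $\mathfrak F$ is *$\mathcal C$-realizable* if each edge, and each neighbourhood of each point, is realized by some $\mathcal C$-agent.

**Lemma 1.** *Let $\mathcal C$ be standard and $\mathfrak F$ be $\mathcal C$-realizable. Then $\mathfrak F$ is covered by the frame of a $\mathcal C$-structure, and so validates $\mathsf{IQ}(\mathcal C)$.*

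*Proof.* Choose an agent for each edge and each neighbourhood, and let $(A,R,h)$ be their disjoint union. This is again a $\mathcal C$-agent, and $h$ is onto because every $N(x)$ is non-empty.

Let $I$ be the set of permutations $g$ of $A$ with $h\circ g=h$, and put $R_g=\{(t,u): g(t)Rg(u)\}$. Each $(A,R_g)$ is isomorphic to $(A,R)$, and $h[R_g(t)]=h[R(g(t))]$. As $g$ varies, $g(t)$ runs through all points with the same label as $t$. Hence the sets $h[R_g(t)]$ have union $E(h(t))$, each of them contains a member of $N(h(t))$, and each member of $N(h(t))$ contains one of them. So $h$ is a cover. ∎

An *algebra* is a non-trivial Boolean algebra $\mathbb B$ with operations $[\forall],[\exists]$ that validates $\mathcal{AX}$. Both operations are then monotone. Give the set of ultrafilters of $\mathbb B$ the Stone topology, with clopen sets $\hat a=\{x:a\in x\}$. Call a closed set $Z$ *admissible at $x$* if $[\exists]a\in x$ whenever $Z\subseteq\hat a$.

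The *ultrafilter frame* $\mathbb B_+$ has the ultrafilters as points, with
$$E(x)=\bigcap\{\hat a:[\forall]a\in x\},\qquad N(x)=\{U\subseteq E(x): U\text{ is closed and admissible at }x\}.$$

**Lemma 2.** *In $\mathbb B_+$:*

1. *$E(x)\subseteq\hat a$ iff $[\forall]a\in x$, and $E(x)\in N(x)$.*
2. *Every closed set admissible at $x$ contains a minimal member of $N(x)$.*
3. *The map $a\mapsto\hat a$ embeds $\mathbb B$ in $(\mathbb B_+)^+$.*

*Proof.* (1) The equivalence is the usual one for a normal modality. A2 and $[\exists]1=1$ give $[\forall]a\le[\exists]a$, so $E(x)$ is admissible.

(2) Let $Z$ be admissible and $Z\cap E(x)\subseteq\hat b$. By compactness there is $\hat a\supseteq Z$ with $\hat a\cap E(x)\subseteq\hat b$. Then $[\exists]a$ and $[\forall](a\to b)$ are in $x$, so $[\exists]b\in x$. Thus $Z\cap E(x)\in N(x)$. By compactness again, $N(x)$ is closed under intersections of non-empty chains. Apply Zorn's lemma.

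(3) This follows from (1) and (2), since $\hat a$ is admissible at $x$ iff $[\exists]a\in x$. ∎

By (2), $(\mathbb B_+)^+$ is the standard $\sigma$-canonical extension of $\mathbb B$ (see [9]). A formula, or a logic, is *canonical* if it is valid on $\mathbb B_+$ whenever it is valid in $\mathbb B$. The next result adapts the saturation argument of Fine [6].

**Theorem 2.** *Let $\mathcal C$ be standard. If $\mathbb B$ validates $\mathsf{IQ}(\mathcal C)$, then $\mathbb B_+$ is $\mathcal C$-realizable. In particular, $\mathsf{IQ}(\mathcal C)$ is canonical.*

*Proof.* Take a variable $p_a$ for each $a\in\mathbb B$, and let $\|\varphi\|$ be the value of $\varphi$ under $p_a\mapsto a$. For an ultrafilter $x$, let $T_x=\{\varphi:\|\varphi\|\in x\}$. This set is closed under conjunction. Each member is satisfiable in a $\mathcal C$-structure, since otherwise its value would be $0$.

Given $U\in N(x)$, or $y\in E(x)$, we seek a $\mathcal C$-structure with a world $w$ satisfying $T_x$ and an index $i$ such that, respectively:

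- all $R_i$-successors of $w$ satisfy $p_a$ whenever $U\subseteq\hat a$; or
- some $R_i$-successor of $w$ satisfies $p_a$ for all $a\in y$.

Any finite part of these requirements is met by satisfying a member of $T_x$ of the form $\varphi\wedge[\exists]\bigwedge_jp_{a_j}$, respectively $\varphi\wedge\langle\exists\rangle\bigwedge_jp_{a_j}$. By first-order compactness the structure exists, and we may take it to be $\omega$-saturated.

Let $(A,R_i)\in\mathcal C$ be the subframe of $(W,R_i)$ generated by $w$. If $\|\varphi\|=1$, then $[\forall]^n\varphi\in T_x$ for all $n$, so $\varphi$ holds at all worlds of $A$. This applies to every formula $\varphi\leftrightarrow p_{\|\varphi\|}$. Hence for $t\in A$ the set $h(t)=\{a:t\models p_a\}$ is an ultrafilter, $t\models\varphi$ iff $\|\varphi\|\in h(t)$, and $h(w)=x$.

It follows that $h[R_i(t)]\subseteq E(h(t))$. If $h[R_i(t)]\subseteq\hat a$, then $t\models[\exists]p_a$, so $[\exists]a\in h(t)$. The set $h[R_i(t)]$ is also closed: for $y'$ in its closure, the type of an $R_i$-successor of $t$ satisfying all $p_a$ with $a\in y'$ is finitely satisfiable, and therefore realized. Thus $h[R_i(t)]\in N(h(t))$. So $(A,R_i,h)$ is an agent, and it realizes the given neighbourhood or edge. Canonicity follows by Lemma 1. ∎

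**Corollary 1.** *If $\mathcal C$ is standard and a finite frame $\mathfrak F$ validates $\mathsf{IQ}(\mathcal C)$, then every edge of $\mathfrak F$ is realized by a $\mathcal C$-agent.*

*Proof.* The frame $(\mathfrak F^+)_+$ has the same points and edges as $\mathfrak F$. Its neighbourhoods of $x$ are the subsets of $E(x)$ that contain a member of $N(x)$. So the two frames have the same agents. ∎

## 4 Axiom systems and completeness

Table 1 lists the axioms. For $J\subseteq\{1,\dots,n\}$ we write $\delta_J=\bigwedge_{j\in J}p_j\wedge\bigwedge_{j\notin J}\neg[\forall]p_j$.

| Name | Axiom |
|---|---|
| D | $\neg[\exists]\bot$ |
| T | $[\exists]p\to p$ |
| B | $p\to[\forall]\langle\exists\rangle p$ |
| $4_\exists$ | $[\exists]p\to[\exists](p\wedge[\exists]p)$ |
| $4_\forall$ | $[\forall]p\to[\forall][\exists]p$ |
| $5_\exists$ | $[\exists]p\to[\exists](p\wedge q)\vee[\exists](p\wedge\neg[\forall]q)$ |
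| $5_n$ | $\langle\exists\rangle q\to\bigvee_{J\subseteq\{1,\dots,n\}}\big([\exists]\delta_J\wedge\langle\exists\rangle(q\wedge[\exists]\delta_J)\big)$ |

*Table 1. Axioms for restricted agents.*

**Theorem 3.** *Let $\mathcal C$ be defined by some of seriality, reflexivity, symmetry and transitivity, but not by both of the last two. Then $\mathsf{IQ}(\mathcal C)$ is axiomatized by the corresponding axioms among* D, T, B *and the pair $4_\exists,4_\forall$.*

These are the nine classes of Theorem 1.

**Theorem 4.** *$\mathsf{IQ}(\mathrm{S5})$ is axiomatized by* T, *$4_\exists$, $5_\exists$ and all $5_n$.*

Soundness of the first five axioms is immediate. For the others, note that an equivalence class of an agent either satisfies $p$ throughout or satisfies $\neg[\forall]p$ throughout. This gives $5_\exists$. It also shows that every class satisfies some $\delta_J$ throughout, which gives $5_n$.

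For completeness, let $\mathbb B$ be the Lindenbaum algebra of the system in question. By Lemma 2(3), every non-theorem fails on $\mathbb B_+$. So by Lemma 1 it suffices to show that $\mathbb B_+$ is realizable.

Call a set $Z$ *stable* if every $y\in Z$ has a neighbourhood contained in $Z$, and a *clique* if $Z\times Z\subseteq E$. We use two sufficient conditions.

- By Lemma 2(2), a closed set $Z$ is stable if $Z\subseteq\hat a$ always implies $Z\subseteq\widehat{[\exists]a}$.
- By the definition of $E$, a set $Z$ is a clique if for every $b$ it is contained in $\hat b$ or in $\widehat{\neg[\forall]b}$.

**Lemma 3.** *In $\mathbb B_+$:*

1. *Under* D, *neighbourhoods are non-empty. Under* T, *every neighbourhood of $x$ contains $x$. Under* B, *the relation $E$ is symmetric.*
2. *Under $4_\forall$, every $E(x)$ is stable.*
3. *Under $4_\exists$, minimal neighbourhoods are stable.*
4. *Under $5_\exists$, minimal neighbourhoods are cliques.*

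*Proof.* (1) The empty set is contained in $\hat0$, so under D it is not admissible. Under T, every clopen superset of a neighbourhood of $x$ contains $x$, and neighbourhoods are closed. The claim for B is standard.

(2) If $E(x)\subseteq\hat a$, then $[\forall]a\in x$, so $[\forall][\exists]a\in x$ and $E(x)\subseteq\widehat{[\exists]a}$.

(3) Let $U\in N(x)$ be minimal and $U\subseteq\hat a$. By minimality, it suffices to show that $U\cap\widehat{[\exists]a}$ is admissible at $x$. Suppose that it lies in $\hat b$, and put $c=a\wedge([\exists]a\to b)$. Then $U\subseteq\hat c$, so $[\exists]c\in x$, and hence $[\exists](c\wedge[\exists]c)\in x$. Since $c\le a$, we have $c\wedge[\exists]c\le b$. So $[\exists]b\in x$.

(4) Let $U\in N(x)$ be minimal. Put $d_1=b$ and $d_2=\neg[\forall]b$, and suppose that $U$ lies in neither $\hat d_1$ nor $\hat d_2$. By minimality, for $j=1,2$ there is $c_j$ with $U\cap\hat d_j\subseteq\hat c_j$ and $[\exists]c_j\notin x$. Put $a=(d_1\to c_1)\wedge(d_2\to c_2)$. Then $U\subseteq\hat a$, so $[\exists]a\in x$. By $5_\exists$, some $[\exists](a\wedge d_j)$ is in $x$. This is impossible, since $a\wedge d_j\le c_j$. ∎

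*Proof of Theorem 3.* Let $A$ consist of the pairs $(x,U)$ with $U\in N(x)$, keeping only stable $U$ if transitivity is required. Put $h(x,U)=x$. Let $(x,U)\,R\,(y,U')$ hold iff

- $y\in U$;
- $x\in U'$, if symmetry is required; and
- $U'\subseteq U$, if transitivity is required.

Then $h[R(x,U)]=U$. Indeed, given $y\in U$, in the transitive case take for $U'$ a minimal neighbourhood of $y$ inside $U$. In the other cases take $U'=E(y)$, which contains $x$ under B.

The relation $R$ is symmetric or transitive when required, by its definition. It is serial or reflexive when required, by Lemma 3(1). So we have a $\mathcal C$-agent. The pairs $(x,E(x))$ realize all edges, and the pairs with $U$ minimal realize all neighbourhoods. ∎

*Proof of Theorem 4.* A non-empty stable clique, with the universal relation and the identity labelling, is an S5-agent. By Lemma 3, a minimal neighbourhood of $x$ is a stable clique containing $x$. Hence all neighbourhoods are realized.

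Let $xEy$. For finite $F\subseteq\mathbb B$ and arbitrary $J\subseteq\mathbb B$, put
$$\delta_{F,J}=\bigwedge_{b\in F\cap J}b\ \wedge\bigwedge_{b\in F\setminus J}\neg[\forall]b .$$
Say that $J$ *suits* $F$ if $[\exists]\delta_{F,J}\in x\cap y$.

Every $F$ is suited by some $J$. To see this, let $q$ be the meet of those of the finitely many elements $\neg[\exists]\delta_{F,J}$ that belong to $y$. Then $\langle\exists\rangle q\in x$. So $5_{|F|}$ gives $J$ with $[\exists]\delta_{F,J}\in x$ and $q\wedge[\exists]\delta_{F,J}\ne0$. The latter forces $[\exists]\delta_{F,J}\in y$.

The sets $J$ suiting $F$ form a closed subset of $2^{\mathbb B}$, which shrinks as $F$ grows. By compactness, one $J$ suits every $F$. The closed set $Z=\bigcap_F\widehat{\delta_{F,J}}$ is a clique. If $Z\subseteq\hat a$, then $\delta_{F,J}\le a$ for some $F$, so $Z$ is admissible at both $x$ and $y$. Thus $Z$ contains a minimal neighbourhood of $x$ and one of $y$. Their union is a stable clique containing $x$ and $y$, and it realizes the edge. ∎

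## 5 Graph colouring and the non-axiomatizability theorem

For $m\ge3$, let $\mathcal D_m$ be the class of serial frames with $R^j\subseteq R$ for all $j\ge m$.

**Theorem 5.** *Suppose that one of the following holds.*

- *(i) $\mathcal C$ is defined by a single $\pi_{k,m}$ with $k,m\ge1$ and $k+m\ge3$, and $\mathcal D$ is S5.*
- *(ii) $\mathcal C$ is K4.2, and $\mathcal D$ is S5.*
- *(iii) $\mathcal C$ is defined by $R^m\subseteq R$ with $m\ge3$, and $\mathcal D$ is $\mathcal D_m$.*

*If $\mathsf{IQ}(\mathcal C)\subseteq\mathcal{AX}+\Gamma\subseteq\mathsf{IQ}(\mathcal D)$, then for every $n$ the set $\Gamma$ contains a non-canonical formula with more than $n$ variables.*

Case (ii) covers, for instance, S4.2 and S4.3 agents. We first derive the classification from the theorem.

*Proof of Theorem 1.* By Theorems 2 and 3, it suffices to show that every path class other than the nine lies between $\mathcal D$ and $\mathcal C$ for a pair as in (i) or (iii). Discard the trivial condition $\pi_{0,1}$, and recall that every path class contains S5.

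Case (i) applies if a defining condition has $k,m\ge1$ and $k+m\ge3$. It also applies in three further situations.

- $\pi_{1,1}$ implies $\pi_{1,2}$. If $xRy$ and $xRuRz$, then $uRy$ and $uRz$, so $yRz$.
- For $k\ge2$, $\pi_{k,0}$ implies $\pi_{k-1,k}$. If $xR^{k-1}y$ and $xR^kz$, then $zRx$, so $zR^ky$, and so $yRz$.
- For $m\ge2$, symmetry and $\pi_{0,m}$ imply $\pi_{1,2m-2}$, because $R^{2m-1}\subseteq R^m\subseteq R$.

Suppose that none of these occurs. If no $\pi_{0,m}$ with $m\ge2$ is among the defining conditions, the class is K, KD, KT, KB, KDB or KTB. Otherwise all the path conditions have $k=0$; let $m\ge2$ be least such that $\pi_{0,m}$ is among them. If $m=2$ or reflexivity is among them, the class is K4, KD4 or S4. In the remaining case $m\ge3$, the class contains $\mathcal D_m$, and (iii) applies. ∎

To prove Theorem 5, we build from a graph a frame with a distinguished edge $rEs$ that is realized only if the graph has a loop. A *graph* $G=(V,\sim)$ is a symmetric relation on a non-empty set, with loops allowed, in which every vertex has a neighbour.

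**Definition 5 (the frame $\mathfrak F(G)$ in cases (i) and (ii)).** The points are $r,r',s,s',z$, and $a_v,b_v,c_v$ for $v\in V$. The *cells* are the sets
$$\{r,a_v,b_v\},\quad\{s,c_v\},\quad\{r,r',c_v\},\quad\{s,s',a_v,b_v\},\quad\{z,a_v,c_v\}\qquad(v\in V),$$
$$\{z,b_v,c_w\}\qquad(v\sim w).$$
The family $N(x)$ consists of the cells containing $x$. We put $xEy$ iff $x,y$ lie in a common cell or $\{x,y\}=\{r,s\}$.

**Definition 6 (the frame $\mathfrak F(G)$ in case (iii)).** The points are $r,s$, and $e^j_v$ for $v\in V$ and $2\le j\le m+2$. For $j>m+2$, we read $e^j_v$ as $e^{m+2}_v$. Edges and neighbourhoods are as follows.

| $x$ | $E(x)$ | $N(x)$ |
|---|---|---|
| $r$ | $s$, and all $e^j_v$ with $j\ge m$ | all $\{e^{m+2}_v\}$ |
| $s$ | all $e^j_v$ with $j=2$ or $j\ge m+1$ | all $\{e^2_v\}$ |
| $e^2_v$ | $e^2_v$, $e^3_v$, and all $e^{m+2}_w$ with $v\sim w$ | $\{e^2_v\}$, $\{e^3_v\}$ |
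| $e^j_v$, $j\ge3$ | $e^j_v$, $e^{j+1}_v$, $e^{m+2}_v$ | $\{e^j_v\}$, $\{e^{j+1}_v\}$ |

**Lemma 4.** *If $G$ has a loop, then $\mathfrak F(G)$ is $\mathcal D$-realizable. If $G$ has no loop, then no $\mathcal C$-agent realizes the edge $rEs$.*

*Proof. Cases (i) and (ii).* Each cell, with the universal relation, is an S5-agent. These agents realize all neighbourhoods, and all edges except those between $r$ and $s$. If $v\sim v$, then $\{r,a_v,b_v\}\cup\{s,c_v\}$ is a clique and a union of cells. It realizes the two remaining edges.

For the second claim we use the following observation.

$(*)$ *If $P\ni r$ and $Q\ni s$ are cells with $P\times Q\subseteq E$, then $G$ has a loop.*

Indeed, $r'$ is not adjacent to $s$, and $s'$ is not adjacent to $r$. So $P=\{r,a_v,b_v\}$ and $Q=\{s,c_w\}$ for some $v,w$. Now $a_vEc_w$ gives $v=w$, and $b_vEc_w$ gives $v\sim w$.

Let a $\mathcal C$-agent have $tRu$ with $h(t)=r$ and $h(u)=s$. Choose cells $P\ni r$ and $Q\ni s$ with $P\subseteq h[R(t)]$ and $Q\subseteq h[R(u)]$. Every neighbourhood of a point contains that point, so every point of the agent has a successor with the same label. Hence
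$$P\subseteq h[R^j(t)]\ \text{ for all }j\ge1,\qquad Q\subseteq h[R^j(t)]\ \text{ for all }j\ge2 .$$
In case (i), $\pi_{k,m}$ now gives $P\times Q\subseteq E$ or $Q\times P\subseteq E$. As $E$ is symmetric, $(*)$ applies.

In case (ii), transitivity gives a finite set $Y\subseteq R(t)$ with $h[Y]=P\cup Q$. By confluence and transitivity, the points of $Y$ have a common successor $t'$. Choose a cell $C\subseteq h[R(t')]$. By transitivity, $(P\cup Q)\times C\subseteq E$. Every point of $C$ is thus adjacent to both $r$ and $s$, so $C$ contains none of $r',s',z$. Therefore $C$ contains $r$ or $s$, and $(*)$ applies to the pair $C,Q$ or to the pair $P,C$.

*Case (iii).* Let $y\in E(x)\setminus\{s\}$ and $\{y'\}\in N(x)$. Take a root labelled $x$ with two reflexive end points as successors, labelled $y$ and $y'$. This is a serial transitive agent, and so a $\mathcal D_m$-agent. Such agents realize all edges except $rEs$ and, with $y=y'$, all neighbourhoods.

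If $v\sim v$, take $\mathbb N$ with $iRj$ iff $j=i+1$ or $j\ge i+m$. This frame is in $\mathcal D_m$. Label $0$ by $r$, $1$ by $s$, and each $j\ge2$ by $e^j_v$. The table shows that this is an agent, the loop being needed for $2R(m+2)$. It realizes $rEs$.

Conversely, let an agent with $R^m\subseteq R$ have $t_0Rt_1$, labelled $r$ and $s$. For $j\ge1$, choose $t_{j+1}\in R(t_j)$ with $\{h(t_{j+1})\}\in N(h(t_j))$. Then there is a single vertex $v$ such that $h(t_j)=e_v^{\lambda(j)}$ for all $j\ge2$. Here $\lambda(2)=2$, and $\lambda$ increases by $0$ or $1$ at each step.

- Since $t_0Rt_m$, we have $\lambda(m)\ge m$. So $\lambda(m)=m$.
- Since $t_1Rt_{m+1}$ and $\lambda(m+1)\ge m>2$, we have $\lambda(m+1)=m+1$.
- Since $t_2Rt_{m+2}$ and $\lambda(m+2)\ge m+1>3$, we have $\lambda(m+2)=m+2$ and $v\sim v$. ∎

From now on the three cases are treated together. Let $d$ be the number of points of $\mathfrak F(G)$ indexed by each vertex, so that $d=3$ or $d=m+1$. Let $|\varphi|$ be the number of subformulas of $\varphi$, and let $K_l$ be the loop-free complete graph on $l$ vertices. The next lemma says that a formula which cannot separate the two ends of an edge cannot notice the absence of a loop.

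**Lemma 5.** *A formula $\varphi\in\mathsf{IQ}(\mathcal D)$ is valid on $\mathfrak F(G)$ in each of the following situations.*

1. *$G$ has no proper colouring with $2^{d|\varphi|}$ colours.*
2. *$\varphi$ has at most $n$ variables, and $G$ has a connected component $K_l$ with $l>2^{dn}$.*

*Proof.* Fix a valuation on $\mathfrak F(G)$. We first find $v\sim w$ such that each point indexed by $v$ agrees with the corresponding point indexed by $w$ on all subformulas of $\varphi$.

In (1), colour each vertex by the truth values of the subformulas at its $d$ points. This colouring is not proper, which gives $v$ and $w$. In (2), there are distinct $v,w$ in the component whose corresponding points agree on the variables of $\varphi$. Exchanging $v$ and $w$ is an automorphism of $G$. It induces an automorphism of $\mathfrak F(G)$ that preserves these variables, so the points agree on all subformulas.

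Let $G^\circ$ be $G$ with a loop added at $v$. We claim that, under the same valuation, every subformula has the same truth set in $\mathfrak F(G^\circ)$ as in $\mathfrak F(G)$. The proof is by induction, and only the modal steps need comment.

In Definition 5, the loop adds the cell $\{z,b_v,c_v\}$ and the edges within it. The points $z$ and $b_v$ already have the cell $\{z,b_v,c_w\}$, and $c_v$ already has $\{z,b_w,c_v\}$. A subformula holds throughout either old cell iff it holds throughout the new one. So neither modality is affected. In Definition 6, the loop adds only the edge from $e^2_v$ to $e^{m+2}_v$, and $e^2_v$ already has an edge to $e^{m+2}_w$. This proves the claim.

Finally, $\varphi$ is valid on $\mathfrak F(G^\circ)$ by Lemmas 4 and 1. ∎

Next we need graphs whose chromatic number drops in the limit, as in [10]. We use the theorem of Erdős [5]: for all $g$ and $\kappa$, some finite loop-free graph has chromatic number greater than $\kappa$ and no cycle of length at most $g$. Isolated vertices can be deleted from such a graph. In a product of graphs, two tuples are adjacent if they are adjacent in every coordinate. The argument below is a familiar one for products; compare [4].

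**Lemma 6.** *For every $\kappa\ge1$ there are finite graphs $H_1,H_2,\dots$ such that no $H_1\times\dots\times H_j$ is $\kappa$-colourable, while $\prod_{j\ge1}H_j$ is bipartite.*

*Proof.* Take a loop-free $H_1$ that is not $\kappa$-colourable. Given $P=H_1\times\dots\times H_j$, take a loop-free $H_{j+1}$ with no cycle of length at most $j$ and with chromatic number greater than $\kappa^{|P|}$.

Suppose that $\gamma$ is a proper $\kappa$-colouring of $P\times H_{j+1}$. There are adjacent $u,u'$ in $H_{j+1}$ with $\gamma(\cdot,u)=\gamma(\cdot,u')$. This common function is a proper $\kappa$-colouring of $P$, a contradiction.

A closed walk of odd length $j$ in the infinite product would project to one in $H_{j+1}$, and so give a cycle of length at most $j$ there. Hence the infinite product is bipartite. ∎

Call a surjection $f$ between graphs *bounded* if it maps the neighbours of each $v$ onto the neighbours of $f(v)$. Apply $f$ to the indices, and fix the unindexed points. In both definitions, the resulting map sends $E(x)$ onto $E(f(x))$ and the family $N(x)$ onto $N(f(x))$. So *a bounded surjection $G\to G'$ induces a cover $\mathfrak F(G)\to\mathfrak F(G')$.*

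Given finite graphs $H_1,H_2,\dots$ and $l\ge2$, form the disjoint unions
$$G_j=(H_1\times\dots\times H_j)\sqcup K_l,\qquad G_\omega=\Big(\prod_{j\ge1}H_j\Big)\sqcup K_l .$$
The projections $G_\omega\to G_j$ are bounded surjections, since no factor has an isolated vertex.

**Lemma 7.** *A canonical formula that is valid on every $\mathfrak F(G_j)$ is valid on $\mathfrak F(G_\omega)$.*

*Proof.* Give the vertex set $V$ of $G_\omega$ the product topology, with $K_l$ discrete. Then $V$ is a Stone space and $\sim$ is closed in $V^2$. The set $X$ of points of $\mathfrak F(G_\omega)=(X,E,N)$ is a sum of finitely many points and $d$ copies of $V$, so it too is a Stone space.

Its clopen sets are exactly the preimages of subsets of the frames $\mathfrak F(G_j)$. They therefore form a subalgebra $\mathbb B$ of $\mathfrak F(G_\omega)^+$, which is an increasing union of copies of the algebras $\mathfrak F(G_j)^+$. So the formula is valid in $\mathbb B$, and by canonicity on $\mathbb B_+$.

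Identify ultrafilters with points, and write $\mathbb B_+=(X,E^*,N^*)$. It remains to show that this frame has the same algebra of subsets as $(X,E,N)$. Each $E(x)$ is closed, so $E^*=E$. Each member of $N(x)$ is finite, hence closed, so $N(x)\subseteq N^*(x)$.

Conversely, let $Z\in N^*(x)$. The definitions list $N(x)$ as $\{U_\theta:\theta\in\Theta\}$, where $\Theta$ is a finite sum of closed subsets of $V$ or $V^2$, and the finitely many elements of $U_\theta$ depend continuously on $\theta$. For each clopen $Y\supseteq Z$, the set $\{\theta:U_\theta\subseteq Y\}$ is closed, and it is non-empty because $Z$ is admissible at $x$. These sets are directed downwards and $\Theta$ is compact, so they have a common element $\theta$. As $Z$ is closed, $U_\theta\subseteq Z$. Thus $N$ and $N^*$ define the same operation $[\exists]$. ∎

We can now complete the argument.

*Proof of Theorem 5.* Suppose that every member of $\Gamma$ is canonical or has at most $n$ variables. Put $l=2^{dn}+1$. The graph $K_2\sqcup K_l$ is finite and loop-free. By Lemma 4 and Corollary 1, some $\psi\in\mathsf{IQ}(\mathcal C)$ is not valid on $\mathfrak F(K_2\sqcup K_l)$.

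The formula $\psi$ is derivable from a finite set $\Gamma_0\subseteq\Gamma\subseteq\mathsf{IQ}(\mathcal D)$. Choose $\kappa\ge1$ with $\kappa\ge2^{d|\varphi|}$ for all $\varphi\in\Gamma_0$. Take the graphs of Lemma 6 for this $\kappa$, and form $G_j$ and $G_\omega$.

Each canonical member of $\Gamma_0$ is valid on every $\mathfrak F(G_j)$ by Lemma 5(1), and so on $\mathfrak F(G_\omega)$ by Lemma 7. Each other member is valid on $\mathfrak F(G_\omega)$ by Lemma 5(2). Hence $\psi$ is valid on $\mathfrak F(G_\omega)$.

But $\prod_jH_j$ is bipartite and has no isolated vertex, so a proper 2-colouring of it is a bounded surjection onto $K_2$. Therefore $\mathfrak F(G_\omega)$ covers $\mathfrak F(K_2\sqcup K_l)$, and $\psi$ is valid on the latter. This is a contradiction. ∎

## 6 Discussion

Over S5 agents the obstruction comes from the interaction of the two modalities. Consider any frame $\mathfrak F(G)$ of Definition 5. Deleting the edges between $r$ and $s$ makes it S5-realizable and does not affect $[\exists]$. Replacing each $N(x)$ by $\{\{x\}\}$ also makes it S5-realizable, and does not affect $[\forall]$. So for loop-free finite $G$, the frame validates every theorem of $\mathsf{IQ}(\mathrm{S5})$ that uses only one of the modalities, without validating the logic.

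Nor is undecidability the cause. By Lemma 1, $\mathsf{IQ}(\mathrm{S5})$ is the logic of sets covered by cells, where $[\exists]$ and $[\forall]$ quantify over the cells containing the current point. This semantics translates into two-variable first-order logic, which is decidable [13].

Theorem 5 remains true if we add finitely many schematic rules, each of which preserves truth at all worlds in every $\mathcal D$-structure. Take $n$ to bound the number of variables in the rules as well. For any valuation of these variables on $\mathfrak F(G_\omega)$, the proof of Lemma 5(2) gives a loop whose addition changes the truth set of no formula in them. The resulting frame is covered by a $\mathcal D$-structure, so the rules preserve validity on $\mathfrak F(G_\omega)$. We do not know whether rules that merely preserve theoremhood could give a finite system.

Two further questions remain. Our classification is for path classes only, and it would be interesting to extend it to all universal Horn conditions. Also, Lemma 1 makes essential use of an unbounded supply of agents. Which frame conditions give a finitely axiomatizable logic when the number of agents is fixed?
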